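# Saddle avoidance of chaos injection-based gradient method for training feedforward neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract** The chaos injection-based gradient method (CIBGM) adds the same logistic sequence to all the weights of a network, with an amplitude proportional to the square of the learning rate. This paper asks whether so weak a perturbation can keep the weights away from saddle points. We consider a sigmoid network with one hidden layer of any width, inputs satisfying an explicit generic condition, and a logistic map with an absolutely continuous invariant probability measure. For *every* initial weight vector whose hidden units are distinct after the first update, and almost every seed of the logistic sequence, neither batch nor online learning converges to a strict saddle. This includes saddles with duplicated hidden units, where the injected direction and all its Lie brackets with the gradient can be orthogonal to the unstable directions. For general smooth error functions we prove an avoidance property that holds, for almost every logistic parameter, exactly when the map is chaotic.

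**Keywords** Feedforward neural networks · Chaos injection-based gradient method · Strict saddle · Logistic map · Lie bracket

## Introduction

Chaos is injected into gradient training in the hope of steering the weights away from poor stationary points (Ahmed et al. 2011). Zhang et al. (2015) gave conditions under which the resulting method, CIBGM, converges to a stationary point in both batch and online learning. Their proofs use only the boundedness of the injected sequence. They show that the chaos does no harm, and leave open whether it does any good.

The first points that a perturbation should rule out are the strict saddles, that is, the stationary points where the Hessian has a negative eigenvalue. The known avoidance theorems are of two kinds. Those of the first kind randomize the initial weights (Lee et al. 2019). They now cover vanishing learning rates (Muşat and Boumal 2026) and degenerate or dependent noise (Qiu et al. 2026), but say nothing about a prescribed initial point. Those of the second kind allow any initial point, but need a martingale noise that excites an unstable direction (Pemantle 1990; Brandière and Duflo 1996; Raimond and Tarrès 2023).

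The perturbation in CIBGM is deterministic once its seed is chosen, and it always acts along $(1,\dots,1)$. It therefore cancels from the difference of any two hidden units. Networks have saddles that can be left only by separating two identical units (Fukumizu and Amari 2000), and at these the chaos appears to be useless.

We prove that CIBGM nevertheless avoids all strict saddles, unless two units already coincide after the first update, in which case they coincide forever. Neither random initial weights nor an excitation condition is needed. To our knowledge, no earlier avoidance theorem for these networks dispenses with both.

The proof compares $2^k$ seeds whose orbits differ essentially at only $k$ widely separated times. This is a higher-order form of the two-trajectory coupling of Jin et al. (2017). The use of brackets for degenerate noise goes back to Hörmander (1967). Linearizing transversally to an invariant subspace is familiar from stochastic differential equations (see Bedrossian et al. 2025). Zhao et al. (2025) applied Nagano's theorem to networks, with one vector field for every possible input. Here only two fields are available, and we separate the samples by the complex poles of the sigmoid, a device used by Fefferman (1994) to identify networks.

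The next section describes the network and the algorithms. "Saddle avoidance results" section states the assumptions and theorems, which are proved in "Proofs" section. "An example" section shows that the main theorem is sharp, and "Conclusion" section closes the paper.

## Network structure and chaos injection-based gradient method

### Network structure

The network has $p$ inputs, $q$ hidden units and one output. Hidden unit $i$ has parameters $\theta_i=(a_i,u_i)$, where $a_i\in\mathbb R$ is its output weight and $u_i\in\mathbb R^p$ its input weight vector. Put $w=(\theta_1,\dots,\theta_q)\in\mathbb R^d$ with $d=q(p+1)$. For activation functions $f,g$ and training samples $\{\xi^j,O^j\}_{j=1}^J$, let

$$\varphi_j(a,u)=af(u\cdot\xi^j),\qquad N_j(w)=\sum_i\varphi_j(\theta_i),\qquad e_j(t)=\tfrac12(O^j-g(t))^2 .$$

The error function is

$$E=\sum_{j=1}^JE_j,\qquad E_j(w)=e_j(N_j(w)).\tag{1}$$

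### Chaos injection-based batch gradient method

Let $1<\alpha\le4$. A *seed* $v(0)\in(0,1)$ generates the logistic sequence

$$v(n+1)=T(v(n)),\qquad T(v)=\alpha v(1-v).\tag{2}$$

With $A>0$ and $\mathbf I=(1,\dots,1)^\top$, the batch method is

$$w^{n+1}=w^n-\eta_n\nabla E(w^n)-A\eta_n^2v(n)\mathbf I .\tag{3}$$

### Chaos injection-based online gradient method

In cycle $n$ the online method performs, for $j=1,\dots,J$,

$$w^{nJ+j}=w^{nJ+j-1}-\eta_n\nabla E_j(w^{nJ+j-1})-A\eta_n^2v(n)\mathbf I .\tag{4}$$

**Remark 1** Define the linear subspace

$$S(w)=\{(z_1,\dots,z_q)\in\mathbb R^d:\ z_i=z_{i'}\text{ whenever }\theta_i=\theta_{i'}\}.\tag{5}$$

Identical units receive identical updates, so $w^m\in S(w^1)$ for all $m\ge1$. The space $S(w^1)$ does not depend on the seed. Since $\theta_i^1-\theta_{i'}^1$ is affine in $\eta_0$, we have $S(w^1)=S(w^0)$ for all but at most $q(q-1)/2$ values of $\eta_0$.

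## Saddle avoidance results

We use the following assumptions.

- **(A1)** $f$ is $\tanh$ or $\operatorname{logsig}(t)=1/(1+e^{-t})$, and $g$ is one of these or the identity.
- **(A2)** $\eta_n>0$ and $n^\gamma\eta_n\to\bar\eta\in(0,\infty)$ for some $\gamma\in(0,1]$.
- **(A3)** The inputs span $\mathbb R^p$, and their coordinate sums $\ell_j=\xi^j_1+\dots+\xi^j_p$ are nonzero and have distinct absolute values.
- **(A4)** $T$ has an absolutely continuous invariant probability measure.

**Remark 2** Assumption (A2) allows rates that are not square summable, such as the rate of order $n^{-1/2}$ in the simulation of Zhang et al. (2015). Assumption (A3) holds for almost all inputs when $J\ge p$, and restricts neither the targets nor the width. Assumption (A4) is what we mean by chaos. It holds for $\alpha=4$ and for a set of $\alpha\in(3.6,4)$ of positive measure (Jakobson 1981). For almost every $\alpha$, either (A4) holds or $T$ has an attracting cycle (Lyubich 2002).

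Below, "almost every" refers to Lebesgue measure and $|\cdot|$ is the Euclidean norm.

**Theorem 1** *Let (A1)–(A4) hold, let $A>0$ and $w^0$ be arbitrary, and let $\{w^m\}$ be generated by (3) or by (4). For almost every seed, if $w^m$ converges to a point $w^*$, then*

$$(a)\quad\nabla E(w^*)=0;\tag{6}$$

$$(b)\quad z^\top\nabla^2E(w^*)z\ge0\quad\text{for all }z\in S(w^1).\tag{7}$$

*In particular, if the hidden units of $w^1$ are distinct, the seeds for which the weights converge to a strict saddle form a null set.*

The saddles need not be isolated, and their Hessians may be singular. By Remark 1, (7) covers every direction in which the algorithm can move.

The second theorem isolates the role of the chaos. For a smooth function $E$, let $\mathcal L(w)$ be the space of values at $w$ of the Lie algebra generated by the vector fields $\nabla E$ and $\mathbf I$. Say that $\alpha$ has the *avoidance property* if, for every $d$, every $E\in C^\infty(\mathbb R^d)$, every $w^0$ and almost every seed, any limit $w^*$ of (3) satisfies

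$$z^\top\nabla^2E(w^*)z\ge0\quad\text{for all }z\in\mathcal L(w^*).\tag{8}$$

**Theorem 2** *Fix $A>0$ and learning rates satisfying (A2).*

*(a) If (A4) holds, then $\alpha$ has the avoidance property.*

*(b) If $T$ has an attracting cycle, then $\alpha$ does not have it.*

*Hence, for almost every $\alpha$, the avoidance property is equivalent to (A4).*

## Proofs

We quote two known results and then prove the theorems in turn. The letters $C,c$ denote positive constants that may change from line to line.

**Lemma 1** (Bruin 1995; Theorem 5 in Dobbs 2014) *Under (A4) there is an open interval $Y\subset(0,1)$, entered by almost every orbit of $T$, with the following properties.*

1. *Up to a null set, $Y$ is a disjoint union of open intervals $Y_\omega$, and there are integers $\tau_\omega\ge1$ with $\sum\tau_\omega|Y_\omega|<\infty$.*
2. *The map $F$ defined by $F=T^{\tau_\omega}$ on $Y_\omega$ sends each $Y_\omega$ diffeomorphically onto $Y$, and $|F'|\ge\chi>1$.*
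3. *All branches of all iterates of $F$ have distortion at most a constant $K$.*
4. *$F$ has an ergodic invariant probability measure with density bounded away from $0$ and $\infty$.*

Dobbs assumes that the measure in (A4) is ergodic with positive Lyapunov exponent. For logistic maps this is automatic, and Lebesgue measure is then ergodic too (Keller 1990; Blokh and Lyubich 1991). The latter fact is why almost every orbit enters $Y$.

**Lemma 2** (Nagano 1966) *Given a Lie algebra of analytic vector fields on a Euclidean space, each point lies on a connected immersed analytic submanifold whose tangent space, at each of its points, is the space of values of the algebra there.*

### Proof of Theorem 1

Lemmas 3 and 4 find a cube of seeds in any set of positive measure. Lemmas 5 and 6 turn such cubes into a constraint on the limit. Lemmas 7 and 8 concern the network.

**Lemma 3** *Fix $C_0,c_0>0$ and $l\ge1$. Consider all pairs of finite sequences $(\psi_j)_{j=0}^m$, $(\tilde\psi_j)_{j=0}^m$ of smooth maps $Y\to[0,1]$ that first differ at $j=l$ and satisfy $\psi_0=\tilde\psi_0=\mathrm{id}$, $T\circ\psi_j=\psi_{j-1}$, $T\circ\tilde\psi_j=\tilde\psi_{j-1}$ and*

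$$|\psi_j'|+|\tilde\psi_j'|+|\tilde\psi_j-\psi_j|\le C_0e^{-c_0j}.\tag{9}$$

*Put $\kappa=\sum_j(\tilde\psi_j-\psi_j)$. As $\varepsilon\to0$, the measure of $\{y\in Y:|\kappa(y)|<\varepsilon\}$ tends to zero uniformly over these pairs.*

*Proof* Differentiating $T^j\circ\psi_j=\mathrm{id}$ shows that $\psi_j\neq\frac12$ for $j\ge1$. Hence, with a constant sign,

$$\psi_j=\tfrac12\pm\sqrt{\tfrac14-\psi_{j-1}/\alpha}.$$

By induction, this formula extends $\psi_j$ holomorphically to $\mathcal D=Y\cup(\mathbb C\setminus\mathbb R)$, with nonreal values at nonreal points. The extension is univalent because $T^j\circ\psi_j=\mathrm{id}$. The same holds for $\tilde\psi_j$.

Let $y_0$ be the midpoint of $Y$. The map $z\mapsto y=y_0+|Y|z/(1+z^2)$ sends the unit disc conformally onto $\mathcal D$. Koebe's growth theorem and (9) give

$$|\tilde\psi_j(y)-\psi_j(y)|\le C(1-|z|)^{-2}e^{-c_0j}.$$

Thus the functions $\kappa$ form a normal family on $\mathcal D$. At $y=y_0+\mathrm iR$ with $R$ large, the bound is at most $CR^2e^{-c_0j}$.

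At the same point, the square root formula gives $|\tilde\psi_l-\psi_l|=|1-2\psi_l|\ge cR^{2^{-l}}$. It also gives $|\psi_j|,|\tilde\psi_j|\le CR^{2^{-l-1}}$ for all $j>l$, since inverse branches of $T$ preserve every disc about $0$ of radius at least $2$. Use this bound for $l<j\le(2/c_0)\log R$ and the Koebe bound for larger $j$. Then

$$|\kappa(y_0+\mathrm iR)|\ge cR^{2^{-l}}-CR^{2^{-l-1}}\log R\ge1$$

for one $R$ independent of the pair. So no limit of the family vanishes identically.

If the lemma failed, some convergent sequence $\kappa_\nu$ would satisfy $|\kappa_\nu|<1/\nu$ on subsets of $Y$ with measure bounded below. Its limit would vanish on a set of positive measure, and hence identically. □

For a function of $\epsilon\in\{0,1\}^k$, let $\Delta_i$ denote its value at $\epsilon_i=1$ minus its value at $\epsilon_i=0$, with the other coordinates fixed.

**Lemma 4** *Assume (A2) and (A4). Let $B\subset(0,1)$ have positive measure and let $0<\sigma_1<\dots<\sigma_k$. For each large $\nu$ there are integers $m_0<\dots<m_k$ and seeds in $B$, indexed by $\epsilon\in\{0,1\}^k$, with the following properties. With $t_n=\sum_{m_0\le j<n}\eta_j$ and constants independent of $\nu$, for $1\le i\le k$,*

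$$m_0\to\infty,\qquad t_{m_i}\to\sigma_i\qquad(\nu\to\infty);\tag{10}$$

$$\Delta_iv(n)=0\ \ (n\ge m_i),\qquad|\Delta_iv(n)|\le Ce^{-c(m_i-n)}\ \ (n<m_i);\tag{11}$$

$$\Big|\sum_n\Delta_iv(n)\Big|\ge c\quad\text{at }\epsilon=0.\tag{12}$$

*Proof* Let $P$ be normalized Lebesgue measure on $Y$. We may assume that $B\subset Y$ and that $P(B)$ is as close to $1$ as we wish. Indeed, there are $m$ and a compact interval $I_0$ on which $(T^m)'\ne0$ such that $T^m(B\cap I_0)\cap Y$ has positive measure. Take a deep cylinder of $F$ at a typical density point of this set and map it onto $Y$. Bounded distortion yields a Lipschitz inverse branch, defined on $Y$, of a fixed iterate of $T$ that sends nearly all of $Y$ into $B$. Applying this branch to the seeds shifts time by a constant and preserves (10)–(12) for large $\nu$.

For $y\in Y$ let $\omega_1\omega_2\cdots$ be its itinerary under $F$, and put $R_n=\tau_{\omega_1}+\dots+\tau_{\omega_n}$. For a cylinder $[W]$ of length $r$ and a measurable $G\subset Y$, bounded distortion gives

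$$K^{-1}P[W]P(G)\le P([W]\cap F^{-r}G)\le KP[W]P(G).\tag{13}$$

*The times.* Let $\bar\tau$ be the mean of $\tau$ under the invariant measure of $F$. Put $n_0=\nu$ and

$$n_i=\nu+\lfloor\sigma_i(\bar\tau\nu)^\gamma/(\bar\eta\bar\tau)\rfloor\ \ (\gamma<1),\qquad n_i=\lfloor\nu e^{\sigma_i/\bar\eta}\rfloor\ \ (\gamma=1).$$

Set $m_i=R_{n_i}$. By the ergodic theorem and stationarity, $m_0/\nu$ and $(m_i-m_0)/(n_i-n_0)$ tend to $\bar\tau$ in probability. So (10) holds uniformly on sets whose probability tends to $1$.

*The seeds.* Fix distinct symbols $\mathsf a,\mathsf b$. Let $\Omega$ be the set of $y$ with $\omega_{n_i-1}\omega_{n_i}=\mathsf{ab}$ for $i=1,\dots,k$. For $y\in\Omega$, define $y^\epsilon$ by changing the $i$th of these words to $\mathsf{ba}$ whenever $\epsilon_i=1$. This changes none of the $m_i$.

Cut the itinerary at these words and apply (13). We get $P(\Omega)\ge p_0>0$, and the injection $y\mapsto y^\epsilon$ changes measure by at most a bounded factor. Both constants depend only on $F,\mathsf a,\mathsf b,k$. Hence, if $P(B)$ is close enough to $1$, the set

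$$\Omega'=\{y\in\Omega:\ y^\epsilon\in B\text{ for all }\epsilon\}$$

has probability at least $p_0/2$ for all large $\nu$.

*Backward contraction.* Let $4^{\beta_0}=\chi^{1/2}$, and consider the event

$$\tau_{\omega_{n-r+1}}\le L+\beta_0r,\qquad R_n-R_{n-r}\le Lr\qquad(1\le r\le n).\tag{14}$$

Its probability tends to $1$ as $L\to\infty$, uniformly in $n$. For the first inequality this follows from a union bound and the integrability of $\tau$. For the second it follows from the maximal ergodic inequality for the time-reversed stationary itinerary. Fix $L$ so that (14) holds for all $n=n_i-2$, $1\le i\le k$, outside a set of probability $p_0/8$. For the remaining $y\in\Omega$ it then holds, with a larger $L$, for every $y^\epsilon$ at both $n=n_i-2$ and $n=n_i$.

Given (14), let $\psi_j$ be the branch of $T^{-j}$ on $Y$ that follows the orbit backwards from time $R_n$. If $R_n-R_{n-r+1}<j\le R_n-R_{n-r}$, then $\psi_j$ is a branch of $F^{-r}$ followed by fewer than $\tau_{\omega_{n-r+1}}$ iterates of $T$. Since $|T'|\le4$,

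$$|\psi_j'|\le4^{L+\beta_0r}\chi^{-r}\le4^L\chi^{-j/(2L)}.$$

Two seeds that differ only in $\epsilon_i$ have the same orbit from time $m_i$ on. They also lie in the same cylinder of length $n_i-2$. The last bound, used at $n_i-2$ and at $n_i$, therefore gives (9) for their two sequences of branches from time $m_i$. This proves (11).

*The lower bound.* These two sequences first differ at an index $l\le\tau_{\mathsf a}+\tau_{\mathsf b}$ that depends only on $\mathsf a,\mathsf b$. The sum in (12) equals $\kappa(F^{n_i}y)$, where $\kappa$ is determined by the first $n_i$ symbols. Given these symbols, $F^{n_i}y$ has density at most $K$ with respect to $P$. By Lemma 3, for small $c$ we obtain (12) after discarding a further set of probability $p_0/8$. For large $\nu$, some $y\in\Omega'$ meets all the requirements. □

The next lemma is a standard Lyapunov–Perron estimate.

**Lemma 5** *Let $H$ be a symmetric matrix. For every small $\beta>0$ there are $\rho,C>0$ with the following property. Let $0<\eta_n\le\rho$ and $t_n=\sum_{j<n}\eta_j\to\infty$. If a bounded sequence satisfies*

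$$y_{n+1}=y_n-\eta_nHy_n+\eta_nr_n,\qquad|r_n|\le\rho|y_n|+\Gamma e^{\beta t_n},$$

*then $|y_n|\le C(|y_0|+\Gamma)e^{\beta t_n}$.*

*Proof* Put $\|y\|=\sup_ne^{-\beta t_n}|y_n|<\infty$ and diagonalize $H$. For small $\rho$, a coordinate of $y_n$ with eigenvalue $\lambda\ge0$ is bounded in modulus by

$$|y_0|+\|r\|\sum_{j<n}\eta_je^{\beta t_j}\le|y_0|+\|r\|e^{\beta t_n}/\beta .$$

If $\lambda<0$, then $1-\lambda\eta_n\ge e^{2\beta\eta_n}$ for small $\beta,\rho$. As $y$ is bounded, we may solve backwards from infinity. This bounds the coordinate by

$$\|r\|\sum_{j\ge n}\eta_je^{\beta t_j-2\beta(t_{j+1}-t_n)}\le\|r\|e^{\beta t_n}/\beta .$$

Thus $\|y\|\le C'(|y_0|+(\rho\|y\|+\Gamma)/\beta)$, where $C'$ depends only on the dimension. Take $\rho\le\beta/(2C')$. □

We now consider a recursion for $x_n=(w_n,\delta_n)\in\mathbb R^d\times\mathbb R^{d'}$, started at a fixed point $x_0$:

$$\begin{aligned}w_{n+1}&=w_n+s_nb+\eta_nQ_1(w_n,s_n,\eta_n),\\ \delta_{n+1}&=\delta_n+\eta_nQ_2(w_n,s_n,\eta_n)\delta_n,\qquad s_n=\eta_n^2v(n).\end{aligned}\tag{15}$$

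Here $b$ is a nonzero multiple of $\mathbf I$, and $Q_1,Q_2$ are smooth. We assume $Q_1(w,0,0)=-\nabla E(w)$ for a smooth $E$, and $Q_2(w,0,0)=-M(w)$ with $M$ symmetric. The case $d'=0$ is allowed, and all statements about $\delta$ are then omitted.

Let $\Phi_t$ be the flow of $X(w,\delta)=(-\nabla E(w),-M(w)\delta)$. We identify $b$ with $(b,0)$ and write $\mathcal L$ for the Lie algebra generated by $X$ and $b$. A function of $t$ is *subexponential* if it is $O(e^{\beta t})$ as $t\to\infty$ for every $\beta>0$.

**Lemma 6** *Assume (A2) and (A4). For almost every seed the following holds. If $w_n\to w^*$, and $\delta_n$ is bounded and never zero, then $\nabla E(w^*)=0$. Moreover, there is a unit vector $\hat\delta$ such that, with $x^*=(w^*,\hat\delta)$, the function $t\mapsto D\Phi_t(x^*)z$ is subexponential for every $z\in\mathcal L(x^*)$.*

*Proof* Since $(w_{n+1}-w_n)/\eta_n\to-\nabla E(w^*)$ and $\sum\eta_n=\infty$, the limit is stationary.

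Fix $\Sigma=\{\sigma_1<\dots<\sigma_k\}\subset(0,\infty)$. Let $x(t,r)$ solve $\dot x=X(x)$ from $x^*=(w^*,\hat\delta)$, with a jump $r_ib$ at each time $\sigma_i$. For $U\subset\{1,\dots,k\}$ put $Z_U(t)=\partial_Ux(t,0)$, where $\partial_U=\prod_{i\in U}\partial_{r_i}$. Then $Z_\emptyset(t)=(w^*,e^{-tM(w^*)}\hat\delta)$. For $U\neq\emptyset$,

$$Z_U(t)=\int_0^t\sum_\pi X^{(|\pi|)}(Z_\emptyset)[Z_V:V\in\pi]\,dt'+\sum_i1_{\{U=\{i\},\,t\ge\sigma_i\}}\,b,\tag{16}$$

where $\pi$ runs over the partitions of $U$.

Call $w^*$ *$\Sigma$-tame* if, for some unit $\hat\delta$, all the $Z_U$ are subexponential. Consider the seeds that satisfy the hypothesis of the lemma and whose limit is not $\Sigma$-tame. They form a Lebesgue measurable set, because tameness is the projection of a Borel condition. In Steps 1–4 we suppose that this set has positive measure and derive a contradiction.

*Step 1: the cubes.* By Egorov's theorem, the set contains a compact $B$ of positive measure on which $w_n$ converges uniformly and $\delta_n$ is uniformly bounded. The limit is continuous on $B$. Take the seeds of Lemma 4. Along a subsequence of $\nu$, all $2^k$ of them converge to one seed in $B$. Let $w^*$ be the limit weight of that seed. Then

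$$\sup_{n\ge m_0,\ \epsilon}|w_n(\epsilon)-w^*|\to0.\tag{17}$$

From here on, estimates hold at every vertex $\epsilon$, with constants independent of $\nu$.

Put $h=\eta_{m_0}$ and $D_U=h^{-2|U|}\prod_{i\in U}\Delta_i$. By (A2) and (10), $\eta_n$ is comparable to $h$ on $[m_0,m_k]$, and $m_i-m_{i-1}\ge c/h$. If $|U|\ge2$, apply the first part of (11) to $\min U$ and the second to $\max U$. This gives

$$\sum_{n\ge m_0}|D_Us_n|\le Ch^{-2k}e^{-c/h}\to0.\tag{18}$$

Also $\eta_{m_i-j}/\eta_{m_i}\to1$ for fixed $j$. By (11), (12) and (18), along a further subsequence,

$$|D_{\{i\}}s_n|\le Ce^{-c(m_i-n)}\ \ (m_0\le n<m_i),\qquad\sum_{n\ge m_0}D_{\{i\}}s_n\to\kappa_i\ne0,\tag{19}$$

with the same $\kappa_i$ at all vertices.

*Step 2: the differences at time $m_0$.* Since $\eta_n\to0$, for any $L,c'>0$ we have $\prod_{j\le l<n}(1+L\eta_l)\le Ce^{c'(n-j)}$. The weights are uniformly bounded on $B$, so (11) and (15) give

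$$|w_n(\epsilon)-w_n(0)|\le Ce^{-c(m_1-n)}\qquad(n\le m_0).$$

Thus $d_n=|\delta_n(\epsilon)-\delta_n(0)|$ satisfies $d_0=0$ and

$$d_{n+1}\le(1+L\eta_n)d_n+Ce^{-c(m_1-n)}|\delta_n(0)|.$$

For all $n$ beyond a fixed index, $|\delta_{n+1}|\ge e^{-c/3}|\delta_n|$. At that index, $|\delta_n|$ is bounded below on $B$ by compactness. Hence $|\delta_n(0)|\le Ce^{c(m_0-n)/3}|\delta_{m_0}(0)|$ for $n\le m_0$. Summing with $c'=c/3$ gives

$$d_{m_0}\le Ce^{-c(m_1-m_0)}|\delta_{m_0}(0)|.$$

Now divide every $\delta_n(\epsilon)$ by $|\delta_{m_0}(0)|$. By linearity, (15) still holds. Along a subsequence,

$$x_{m_0}\to x^*=(w^*,\hat\delta),\quad|\hat\delta|=1,\qquad D_Ux_{m_0}\to0\quad(U\ne\emptyset).$$

*Step 3: bounded time intervals.* Regard $D_Ux_n$ as a step function of $t$, constant on $[t_n,t_{n+1})$. We claim that on bounded intervals it is uniformly bounded, and that it converges to $(\prod_{i\in U}\kappa_i)Z_U(t)$ for $t\notin\Sigma$. For $U=\emptyset$ this follows from (17) and the convergence of Euler's scheme. We continue by induction on $|U|$.

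For a function $y$ on the vertices, fix the coordinates outside $U$, and let $\bar y$ be its multi-affine interpolation on $[0,h^2]^U$. For $V\subset U$, the derivative $\partial_V\bar y$ is a convex combination of values of $D_Vy$, and $\partial_U\bar y=D_Uy$. For smooth $G$, the fundamental theorem of calculus gives

$$D_U\,G(y)=\text{the mean over }[0,h^2]^U\text{ of }\ \sum_\pi G^{(|\pi|)}(\bar y)[\partial_V\bar y:V\in\pi].\tag{20}$$

Apply this with $y=(x_n,s_n)$ and $G=(Q_1,Q_2\delta)$. We obtain

$$D_Ux_{n+1}=D_Ux_n+(D_Us_n)b+\eta_n(\Lambda_nD_Ux_n+r_n'+r_n'').\tag{21}$$

Here $\Lambda_n$ is the mean of $\partial_xG$. The term $r_n''$ collects everything containing a factor $\partial_V\bar s_n$, and $r_n'$ collects the remaining terms with $|\pi|\ge2$.

By induction, $\Lambda_n$ and $r_n'$ are bounded. Off $\Sigma$, the former converges to $DX(Z_\emptyset)$, and the latter to $\prod_{i\in U}\kappa_i$ times the terms with $|\pi|\ge2$ in the integrand of (16). By (18) and (19), $\sum\eta_n|r_n''|=O(h)$. The partial sums of $D_Us_n$ are bounded. Off $\Sigma$ they converge to $\kappa_i1_{t\ge\sigma_i}$ if $U=\{i\}$, and to $0$ otherwise. Sum (21) and compare with (16). Bounded convergence and Gronwall's inequality prove the claim.

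*Step 4: unbounded time.* We claim that for every $\beta>0$ and all large $\nu$,

$$|D_Ux_n|\le C_\beta e^{\beta t_n}\qquad(n\ge m_k),\tag{22}$$

with $C_\beta$ independent of $\nu$. For $n\ge m_k$ all vertices have the same $s_n$. For each fixed $\nu$ the sequence $D_Ux_n$ is bounded, because every vertex lies in $B$. Its value at $m_k$ is bounded uniformly in $\nu$ by Step 3.

Use induction on $|U|$, treating $w$ before $\delta$. The sequence $w_n$ itself is bounded. For $U\ne\emptyset$, (17) and (20) show that $D_Uw_n$ obeys the recursion of Lemma 5 with $H=\nabla^2E(w^*)$. Its forcing consists of $o(1)D_Uw_n$ and of products of lower differences with bounded coefficients.

Likewise $D_U\delta_n$, including the case $U=\emptyset$, obeys that recursion with $H=M(w^*)$. By linearity in $\delta$, its forcing consists of $o(1)D_U\delta_n$ and of products, with bounded coefficients, of one lower difference of $\delta$ and differences of $w$.

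Each product has at most $k+1$ factors. The cases already proved, with exponent $\beta/(k+1)$, bound it by $Ce^{\beta t_n}$. Lemma 5 now gives (22).

Let $\nu\to\infty$ in (22). Since all $\kappa_i\ne0$, Step 3 shows that every $Z_U$ is subexponential. So $w^*$ is $\Sigma$-tame, contrary to the choice of $B$.

*Step 5: brackets.* For almost every seed satisfying the hypothesis, $w^*$ is therefore $\Sigma$-tame for all finite sets $\Sigma$ of positive rationals. The $w$-part of $Z_U$ is independent of $\hat\delta$, and its $\delta$-part is linear in $\hat\delta$. So the vectors $\hat\delta$ that make all $Z_U$ subexponential form a nonzero subspace. This subspace decreases as $\Sigma$ grows. Hence one unit vector $\hat\delta$ serves for all $\Sigma$.

Let $b_\sigma=(D\Phi_\sigma)^{-1}b$, viewed as a first-order differential operator near $x^*$. The map $\Phi_\sigma$ conjugates the flow of $b_\sigma$ to that of $b$. Therefore

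$$Z_{\{1,\dots,k\}}(t)=(b_{\sigma_1}\cdots b_{\sigma_k}\Phi_t)(x^*)\qquad(t>\sigma_k).$$

Among the linear functionals on $k$-jets at $x^*$, those whose value on $\Phi_t$ is subexponential form a subspace. It is closed, since the dimension is finite. It contains $(b_{\sigma_1}\cdots b_{\sigma_k}\,\cdot\,)(x^*)$ for rational, and hence for all, $0<\sigma_1<\dots<\sigma_k$. So it contains all the $\sigma$-derivatives of these functionals, and their limits at $\sigma=0$.

Now $\partial_\sigma^jb_\sigma|_{\sigma=0}=\operatorname{ad}_X^jb$. Thus every product of the operators $\operatorname{ad}_X^jb$, applied to $\Phi_t$ at $x^*$, is subexponential. The algebra $\mathcal L$ is spanned by these operators, their iterated commutators, and $X$. Finally, $(X\Phi_t)(x^*)=(0,-M(w^*)e^{-tM(w^*)}\hat\delta)$ is subexponential because $Z_\emptyset$ is. □

We return to the network. Fix two hidden units, say $1$ and $2$, and define the symmetric matrices

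$$M_j(w)=e_j'(N_j(w))\int_0^1\nabla^2\varphi_j(\theta_2+r(\theta_1-\theta_2))\,dr,\qquad M=\sum_jM_j .\tag{23}$$

The chaos cancels from $\delta=\theta_1-\theta_2$. A step of (3) multiplies $\delta$ by $\mathrm{Id}-\eta_nM(w)$, and a step of (4) multiplies it by $\mathrm{Id}-\eta_nM_j(w)$.

So (3) has the form (15) with $b=-A\mathbf I$. The same holds for (4), with $w_n=w^{nJ}$ and $b=-JA\mathbf I$. Indeed, a cycle is a smooth map of $(w,\delta,s,\eta)$ that is linear in $\delta$. It equals $(w+sb,\delta)$ at $\eta=0$, and its $\eta$-derivative at $s=\eta=0$ is $X$.

We call this the *pair system*, and we regard $\delta$ in it as an independent variable.

**Lemma 7** *Assume (A1) and (A3).*

*(a) Without the variable $\delta$, $\mathcal L(w)=S(w)$ for every $w$.*

*(b) In the pair system, if $\theta_1=\theta_2$ and $\delta\ne0$, then $\mathcal L(w,\delta)=S(w)\times\mathbb R^{p+1}$.*

*Proof* We prove (b). For (a), omit all terms with index $0$ below.

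The fields $X,b$ are tangent to $\mathcal M=S(w)\times\mathbb R^{p+1}$. As coordinates on $\mathcal M$ take $\delta=(a_0,u_0)$ and one $\theta_i=(a_i,u_i)$, $i\ge1$, for each class of identical units of $w$. Let $\mu_i$ be the size of class $i$, and let class $1$ contain the pair.

Suppose that the linear form $\sum_{i\ge0}(\lambda_i\,da_i+\zeta_i\cdot du_i)$ annihilates $\mathcal L(x)$ at some $x\in\mathcal M$. It then annihilates every $\operatorname{ad}_b^rX(x)=\partial_b^rX(x)$. By analyticity it annihilates $X(x+t(\mathbf I,0))$ for all real $t$.

For each sample $j$, divide the classes into *groups* $G$ according to the value $c_G=u_i\cdot\xi^j$. The last statement reads

$$\sum_je_j'(N_j(t))L_j(t)=0,\tag{24}$$

where

$$N_j(t)=\sum_G\sum_{i\in G}\mu_i(a_i+t)f(c_G+\ell_jt),\qquad L_j(t)=\sum_G\sum_{r=0}^2p_{G,r}(t)f^{(r)}(c_G+\ell_jt),$$

and

$$\begin{aligned}p_{G,0}&=\sum_{i\in G}\lambda_i,\\ p_{G,1}&=\sum_{i\in G}(a_i+t)\,\zeta_i\cdot\xi^j+1_{\{1\in G\}}(\lambda_0u_0+a_0\zeta_0)\cdot\xi^j,\\ p_{G,2}&=1_{\{1\in G\}}(a_1+t)(\zeta_0\cdot\xi^j)(u_0\cdot\xi^j).\end{aligned}\tag{25}$$

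We claim that all the polynomials (25) vanish identically.

The poles of $f$ are simple and lie at the odd multiples of $\mathrm i\vartheta$, where $\vartheta$ is $\pi/2$ or $\pi$. Take the sample $j$ with largest $|\ell_j|$, a group $G$, and $t_0=(\mathrm i\vartheta-c_G)/\ell_j$. By (A3), the other terms of (24) are meromorphic in a horizontal strip containing $\mathbb R$ and $t_0$. They are holomorphic there if $g$ is the identity. The function $N_j$ has a pole at $t_0$, since $\sum_{i\in G}\mu_i(a_i+t_0)$ is nonreal.

If $g$ is the identity, (24) shows that $(N_j-O^j)L_j$ is holomorphic at $t_0$, and hence so is $L_j$. If $g$ is a sigmoid, $e_j'=(g-O^j)g'$ has poles tending to infinity. Then $e_j'\circ N_j$ has poles accumulating at $t_0$, and (24) forces $L_j\equiv0$.

In either case $L_j$ has no pole at $t_0$. Its third-order pole coefficient gives $p_{G,2}(t_0)=0$. A real polynomial of degree at most one with a nonreal root is zero, so $p_{G,2}\equiv0$. The second-order and first-order coefficients then give $p_{G,1}\equiv0$ and $p_{G,0}=0$. As $G$ was arbitrary, $L_j\equiv0$. Removing this sample and repeating proves the claim.

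Let $\mathcal O\subset\mathcal M$ be the manifold through $(w,\delta)$ given by Lemma 2. If a linear function vanishes on $\mathcal O$, the claim applies to its differential at every point of $\mathcal O$. We use this twice.

- Suppose $(u_i-u_{i'})\cdot\xi^j\equiv0$ on $\mathcal O$ for two different classes. Then $p_{G,1}\equiv0$, with $\zeta_i=-\zeta_{i'}=\xi^j$, gives $a_i-a_{i'}\equiv0$ on $\mathcal O$. Next $p_{G,0}=0$, with $\lambda_i=-\lambda_{i'}=1$, puts $i$ and $i'$ in the same group for every sample. The inputs span $\mathbb R^p$, so $\theta_i=\theta_{i'}$ on $\mathcal O$. This is false at $w$.
- Suppose $u_0\cdot\xi^j\equiv0$ on $\mathcal O$. Then $p_{G,1}\equiv0$, with $\zeta_0=\xi^j$, gives $a_0\equiv0$. Next $p_{G,1}\equiv0$, with $\lambda_0=1$, makes $u_0$ orthogonal to every input. So $\delta=0$, which is false.

By analyticity there is a point of $\mathcal O$ at which none of these finitely many functions vanishes. All groups there are singletons. For any annihilating form at that point, $p_{G,0}$ and the coefficient of $t$ in $p_{G,1}$ give $\lambda_i=0$ and $\zeta_i=0$ for $i\ge1$. Then $p_{G,2}$ gives $\zeta_0=0$, and $p_{G,1}$ gives $\lambda_0=0$. So $\dim\mathcal O=\dim\mathcal M$. □

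**Lemma 8** *Assume (A1) and (A3). If $\theta_1^1\ne\theta_2^1$, then for all but countably many seeds $\theta_1^m\ne\theta_2^m$ for every $m\ge0$.*

*Proof* The case $m=0$ is clear. Let $v=v(0)$ range over $\mathbb R$. Then $w^m$ is analytic in $v$, and $v(n)$ is a polynomial of degree $2^n$. Let $w^m$, $m\ge1$, be produced by the $j$th update of cycle $n$, with $j=1$ in batch learning. We claim that, as $v\to\infty$, the $a_i^m$ grow at most polynomially and

$$u_i^m=-jA\eta_n^2v(n)\big((1,\dots,1)^\top+o(1)\big).$$

This is clear for $m=1$. Suppose it holds for $m$. Since every $\ell_l\neq0$, we have $|u\cdot\xi^l|\ge cv$ on the convex hull of the $u_i^m$. There $f'$ and $f''$ are exponentially small in $v$, while $e_l'(N_l(w^m))$ grows at most polynomially. So the gradients with respect to $u_i$ tend to zero, and those with respect to $a_i$ grow at most polynomially. As $v(n)=o(v(n+1))$, the claim follows for $m+1$.

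The same estimates give $M_l(w^m)\to0$. The determinant of the matrix that multiplies $\theta_1^m-\theta_2^m$ in the next update is thus an analytic function of $v$ tending to $1$. Its zeros are isolated. □

*Proof of (6)* This is the first conclusion of Lemma 6 with $d'=0$. □

*Proof of (7)* Discard the exceptional seeds of Lemma 6 with $d'=0$. Discard also those of Lemmas 6 and 8 for each pair of units that are distinct in $w^1$. Let $w^m\to w^*$ and $H=\nabla^2E(w^*)$. Differentiating (1) gives

$$z^\top Hz=\sum_je_j''(N_j)\Big(\sum_i\nabla\varphi_j(\theta_i^*)\cdot z_i\Big)^2+\sum_iz_i^\top M^{(i)}z_i,\tag{26}$$

where $M^{(i)}=\sum_je_j'(N_j)\nabla^2\varphi_j(\theta_i^*)$ and $N_j=N_j(w^*)$.

By Lemmas 6 and 7(a), $e^{-tH}z$ is subexponential for every $z\in S(w^*)$. Such a $z$ has no component in a negative eigenspace, so $H$ is nonnegative on $S(w^*)$.

Next suppose that units $i,i'$ are distinct in $w^1$ and equal in $w^*$. Their difference is bounded, and it is never zero by Lemma 8. For this pair $M(w^*)=M^{(i)}$. By Lemmas 6 and 7(b),

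$$D\Phi_t(x^*)(0,\zeta)=(0,e^{-tM^{(i)}}\zeta)$$

is subexponential for every $\zeta\in\mathbb R^{p+1}$. Hence $M^{(i)}$ is positive semidefinite.

Finally, write $z\in S(w^1)$ as $z'+z''$, with $z'\in S(w^*)$ and $z''\perp S(w^*)$. The gradient maps $S(w^*)$ into itself, hence so does $H$, and there is no cross term. The blocks of $z''$ sum to zero over each class of identical units of $w^*$. So (26) gives

$$z^\top Hz=z'^\top Hz'+\sum_iz_i''^\top M^{(i)}z_i'' .$$

If $z_i''\ne0$, the class of $i$ contains a unit $i'$ with $z_{i'}\ne z_i$. These two units are distinct in $w^1$, so $M^{(i)}$ is positive semidefinite. Every term is therefore nonnegative. □

### Proof of Theorem 2

*Proof of (a)* Lemma 6 with $d'=0$ applies to every smooth $E$. It shows that $e^{-t\nabla^2E(w^*)}z$ is subexponential for $z\in\mathcal L(w^*)$, which gives (8). □

*Proof of (b)* Choose a compact interval $I_0\subset(0,1)$ around a point of the attracting cycle, such that the iterates of $T$ are uniformly bounded on a complex neighbourhood of $I_0$. Put

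$$W_n(v)=A\sum_{j\ge n}\eta_j^2T^j(v)\prod_{l=n}^j(1+\eta_l)^{-1}.$$

By telescoping, $\sum_{j\ge n}\eta_j\prod_{l=n}^j(1+\eta_l)^{-1}\le1$. So $W_n$ is analytic near $I_0$, and on $I_0$

$$0\le W_n\le A\sup_{j\ge n}\eta_j,\qquad W_{n+1}=(1+\eta_n)W_n-A\eta_n^2T^n(v).$$

Let $d=1$, $R=A\sup_j\eta_j$ and $w^0=-2R$. Prescribe $E'(w)=-w$ on $[-R,R]$. Choose $E'(w^0)$ so that $w^1>2R$ for every seed. Since $w^1$ is a nonconstant affine function of the seed $v$, we can define $E'$ on $w^1(I_0)$ by

$$w^1-\eta_1E'(w^1)-A\eta_1^2T(v)=W_2(v).$$

These three prescriptions concern disjoint compact sets, and they extend to a smooth $E'$. For every seed in $I_0$ we then have $w^n=W_n(v)$ for $n\ge2$. Thus $w^n\to0$, although $E''(0)=-1$ and $\mathcal L(0)=\mathbb R$.

The last assertion of the theorem follows from Lyubich's dichotomy in Remark 2. □

## An example

We illustrate Theorem 1 with an exact example. Let $p=q=2$, $f=\tanh$, $g(t)=t$, and $w^*=(\theta^*,\theta^*)$ with $\theta^*=(1,(1,0))$. The six functions

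$$f(\xi_1),\quad\xi_1f'(\xi_1),\quad\xi_2f'(\xi_1),\quad\xi_1^2f''(\xi_1),\quad\xi_1\xi_2f''(\xi_1),\quad\xi_2^2f''(\xi_1)$$

are linearly independent, as one sees by comparing powers of $\xi_2$ and orders of poles in $\xi_1$. So there are six inputs at which their matrix of values is invertible. A small perturbation of the inputs secures (A3).

Choose the targets so that the residuals $N_j(w^*)-O^j$, summed against these six functions, give $(0,0,0,\varepsilon,0,-\varepsilon)$. Then $w^*$ is stationary and $M^{(1)}=M^{(2)}=\operatorname{diag}(0,\varepsilon,-\varepsilon)$. By (26), for small $\varepsilon>0$ the Hessian is positive definite on $S(w^*)$. On the orthogonal complement its eigenvalues are $0,\varepsilon,-\varepsilon$.

Thus $w^*$ is a strict saddle, and it attracts the two units towards each other along one direction. The vector $\mathbf I$, all the sample gradients and all their Lie brackets at $w^*$ lie in $S(w^*)$. None of them has an unstable component.

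Suppose first that $w^0\in S(w^*)$ is close to $w^*$ and that $\sup\eta_n$ is small. Then (3) gives

$$|w^{n+1}-w^*|\le(1-c\eta_n)|w^n-w^*|+\sqrt6A\eta_n^2 ,$$

so the weights converge to the saddle for every seed. Hence $S(w^1)$ cannot be replaced by $\mathbb R^d$ in (7).

If instead the two units of $w^1$ differ, however slightly, Theorem 1 shows that almost no seed leads to $w^*$. The chaos never enters $\theta_1-\theta_2$ directly. It perturbs the matrices (23) that multiply this difference, and that is enough to prevent the units from merging at the saddle.

## Conclusion

For sigmoid networks with generic inputs, one chaotic scalar sequence removes every strict saddle from the possible limits of batch and online learning, for almost every seed. The only obstruction is an exact coincidence of hidden units after the first update. For general smooth error functions, the corresponding avoidance property holds in the chaotic regime and fails when the logistic map has an attracting cycle.

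The results are asymptotic and assume exact arithmetic. They do not assert convergence, bound the escape time, or exclude saddles with positive semidefinite Hessian. The counterexample in Theorem 2(b) is not a sigmoid network, and we do not know whether Theorem 1 remains true for periodic parameters.
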